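# A branch-and-bound algorithm with square-root tree size for two-stage stochastic integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider two-stage stochastic programs with $S$ scenarios, pure-integer recourse with integral constraint matrices, a deterministic technology matrix with $m$ rows, and a compact first-stage set. Ahmed, Tawarmalani and Sahinidis gave a finite branch-and-bound algorithm for this class. We show that their algorithm can require $W(S/4)^m$ nodes, where $W$ is the product of the rounded ranges of the tender variables, and we develop one that never requires more than $2W(4mS)^{m/2}$. For a fixed linear or mixed-integer linear first stage, the new algorithm solves $O(S)$ second-stage problems and performs $O(S^{(3m+1)/4}\log^{m+1}S)$ further arithmetic operations. For $m\ge2$, the exponent $m/2$ is optimal among rectangular branch-and-bound methods that underestimate each scenario by a separable function.

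**Keywords:** stochastic integer programming, branch-and-bound, tree size, worst-case analysis.

## 1 Introduction

A two-stage stochastic program models a decision that is made in two parts. A vector $x$ is fixed first. One of $S$ scenarios is then observed, and a recourse vector $y$ is chosen in response. When the recourse is integer, minimizing the total expected cost leads to the problem

$$
\text{(2SSIP)}:\qquad z=\min\Big\{cx+\sum_{s=1}^S p^s\Psi^s(Tx)\ \Big|\ x\in X\Big\},
$$

with

$$
\Psi^s(\chi)=\inf\{f^sy\mid D^sy\ge h^s+\chi,\ y\in Y^s\}.
$$

Here $X\subseteq\mathbb R^{n_1}$, $T\in\mathbb R^{m\times n_1}$, $Y^s\subseteq\mathbb Z^{n_2}$, and $p^s$ is the probability of scenario $s$. Second-stage constraints that do not involve $x$ are included in $Y^s$. Thus, $m$ counts only the constraints that link the stages. The components of $\chi$ are called tender variables.

Each $\Psi^s$ is a step function, and different scenarios have their steps in different places. As an illustration, consider

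$$
\text{(EX)}:\qquad \min\Big\{-\tfrac12\sum_{j=1}^m x_j+\frac1S\sum_{s=1}^S\Psi^s(x)\ \Big|\ x\in[0,w]^m\Big\},
$$

where

$$
\Psi^s(x)=\min\Big\{y_0\ \Big|\ y_j\ge h_j^s+x_j\ \ (j=1,\dots,m),\ \ 2y_0\ge\sum_{j=1}^m y_j,\ \ y\in\mathbb Z_+^{m+1}\Big\}.
$$

For $w=1$, one scenario divides the cube into at most $2^m$ pieces. Together, the scenarios can divide it into $(S+1)^m$ cells.

Laporte and Louveaux [10] gave a finite decomposition method for binary first-stage variables. Carøe and Schultz [4] combined Lagrangian bounds with branching on $x$, using a positive tolerance when $x$ is continuous. More recently, van der Laan and Romeijnders [14] and Zhang and Jiang [15] proved convergence of decomposition methods for mixed-integer recourse. Dey *et al.* [6] bounded the tree size of dual decomposition on random binary packing instances.

Schultz *et al.* [13] solved problems with continuous first-stage variables and integer recourse exactly, by enumerating a set of candidate points. Ahmed *et al.* [1] observed that the cells are rectangles in the space of the tender variables. They branch along cell boundaries and bound each $\Psi^s$ by its value at the lower corner of the current rectangle. Their main result [1, Theorem 6.4] is that this procedure finds a global minimum in finitely many steps. The only estimate supplied by their argument is the number of cells, which is of order $S^m$.

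Explicit running times have been obtained in parameterized complexity. If all variables are integer and the blocks have bounded dimensions and entries, the exponent of $S$ can be made independent of the dimensions [7, 11]. Continuous variables change this. Brand *et al.* [3, Theorems 2 and 3] solve two-stage mixed-integer programs in time $S^{n_1}$ times a function of the block dimensions and the largest entry, and they prove W[1]-hardness. For (2SSIP) with continuous first-stage variables and $T$ of full row rank, we know of no earlier algorithm with an exponent below $m$.

In this paper, we strengthen the theorem of [1] to a sharp bound on the size of the search tree. Let $W$ be the product of the rounded ranges of the tender variables, defined in Section 2. Under the assumptions stated there, we prove the following.

- The proposed algorithm solves (2SSIP) exactly with at most $2W(4mS)^{m/2}$ nodes (Theorem 6.1). Complete recourse is not required.
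- The saving survives when the work at each node is counted. If $X$ is a finite union of polytopes and $(c,T,X)$ is fixed, the exponent of $S$ in the total work is $3m/4$ for even $m$ and $(3m+1)/4$ for odd $m$ (Theorem 6.4). This is below $m$ for every $m\ge2$.
- For $m\ge2$, the algorithm of [1] needs at least $W(S/4)^m$ nodes on instances of (EX). This holds for every rectangular branching rule, and also with Benders cuts or Lagrangian bounds (Theorem 8.2).
- For $m\ge2$, even $S\ge2m$, and a stated range of $w$, every rectangular method based on separable scenario underestimators needs $W(\gamma mS)^{m/2}$ nodes on some instance of (EX). Here $\gamma>0$ is an absolute constant (Theorem 8.3). Our algorithm belongs to this class.

The main idea is that branching may stop long before the value function becomes constant. It is enough that each scenario varies along at most one axis of the current rectangle. The values of the scenarios on the lower *edges* of the rectangle then give an exact, separable description of the expected recourse cost. To reach such rectangles quickly, we branch according to the partition that Overmars and Yap [12] devised for computing the volume of a union of boxes. We solve the resulting bounding problems with the meet-in-the-middle idea of Horowitz and Sahni [8] and the dominance search of Bentley [2].

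Section 2 lists our assumptions, and Section 3 transforms the problem into one over a finite grid. Section 4 constructs the partition. The algorithm is stated in Section 5 and analyzed in Section 6. Section 7 contains extensions, and Section 8 proves the lower bounds.

## 2 Assumptions

We assume the following throughout.

(A1) There are finitely many scenarios, and $p^s>0$ for all $s$.

(A2) $Y^s\subseteq\mathbb Z^{n_2}$ and $D^s\in\mathbb Z^{m\times n_2}$ for all $s$.

(A3) The matrix $T$ is the same in all scenarios.

(A4) The set $X$ is non-empty and compact.

(A5) $\Psi^s(\chi)>-\infty$ for all $\chi$ and $s$.

These conditions are also in force in [1], where (A5) is derived from dual feasibility. The complete recourse assumption of [1] is omitted, so $\Psi^s$ may take the value $+\infty$. The set $X$ may include integrality restrictions.

For $j=1,\dots,m$, let

$$
l_j=\min_{x\in X}(Tx)_j,\qquad u_j=\max_{x\in X}(Tx)_j,\qquad w_j=\max\{1,\lceil u_j-l_j\rceil\},
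$$

and let $W=\prod_jw_j$. As in [1], the second-stage problems are solved by an oracle. Arithmetic operations include comparisons and rounding. We write $e_j$ for the $j$th unit vector.

## 3 Problem Transformation

The *breakpoints* of scenario $s$ on axis $j$ are the elements of

$$
B_j^s=\{b\in[l_j,u_j)\mid b+h_j^s\in\mathbb Z\}.
$$

The next lemma restates [1, Lemmas 4.1 and 4.2].

**Lemma 3.1.** *Each $\Psi^s$ is non-decreasing, and $|B_j^s|\le w_j$. If $l\le\chi\le\chi'\le u$ and $B_j^s\cap[\chi_j,\chi_j')=\emptyset$ for all $j$, then $\Psi^s(\chi)=\Psi^s(\chi')$.*

**Proof:** Increasing $\chi$ shrinks the second-stage feasible set. A half-open interval of length at most $w_j$ contains at most $w_j$ points of a translate of $\mathbb Z$. By (A2), $\Psi^s(\chi)$ depends only on $\lceil h^s+\chi\rceil$, and the last hypothesis gives $\lceil h^s+\chi\rceil=\lceil h^s+\chi'\rceil$. □

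Let $G_j=\{u_j\}\cup\bigcup_sB_j^s$ and $G=\prod_jG_j$. We shall solve

$$
\text{(TP)}:\qquad\min\{F(\chi)\mid\chi\in G\},
$$

where

$$
F=\Phi+\overline\Psi,\qquad \overline\Psi=\sum_sp^s\Psi^s,\qquad\Phi(\chi)=\min\{cx\mid x\in X,\ Tx\le\chi\}.
$$

A minimum over the empty set is $+\infty$. The constraint $Tx\le\chi$ replaces the equation used in [1], as in the pure-integer reformulation of Kong *et al.* [9].

**Theorem 3.2.** *Problems* (TP) *and* (2SSIP) *have the same optimal value. If this value is finite, $\chi^*$ solves* (TP)*, and $x^*$ attains $\Phi(\chi^*)$, then $x^*$ solves* (2SSIP).

**Proof:** Given $x\in X$, let $\chi_j$ be the least element of $G_j$ that is at least $(Tx)_j$. Then $\Phi(\chi)\le cx$, and Lemma 3.1 gives $\overline\Psi(\chi)=\overline\Psi(Tx)$. Hence $F(\chi)\le cx+\overline\Psi(Tx)$.

Conversely, let $\chi\in G$ with $F(\chi)<\infty$. By (A4), some $x\in X$ attains $\Phi(\chi)$. Since $Tx\le\chi$, monotonicity gives $cx+\overline\Psi(Tx)\le F(\chi)$. Both claims follow. □

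## 4 Structural Properties

A *box* is a set $P=\prod_jP_j$, where each $P_j$ is a non-empty set of consecutive elements of $G_j$. Scenario $s$ is *active on axis $j$* in $P$ if $B_j^s$ contains an element of $P_j$ other than $\max P_j$. A box is *simple* if every scenario is active on at most one axis.

**Lemma 4.1.** *If $s$ is not active on axis $j$ in $P$, then $\Psi^s$ does not depend on $\chi_j$ over $P$.*

**Proof:** Let $b<b'$ belong to $P_j$. Any breakpoint in $[b,b')$ is an element of $P_j$ other than its maximum, so it does not belong to $B_j^s$. Apply Lemma 3.1. □

We now partition $G$ into simple boxes by adapting the construction of [12]. Set

$$
g=\big\lceil\sqrt{S/m}\,\big\rceil.
$$

For each $j$, sort the pairs $(b,s)$ with $b\in B_j^s$ by increasing $b$, breaking ties arbitrarily. Call the result the *list of axis $j$*. Let $R_j$ consist of the values $b$ in positions $g,2g,3g,\dots$ of this list. Then $|R_j|\le w_jS/g$.

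Define a tree $\mathcal T$ whose root, at depth $0$, is $G$. A box $P$ at depth $j-1<m$ has $P_i=G_i$ for all $i\ge j$. For such a box, let

$$
C(P)=R_j\ \cup\ \bigcup\{B_j^s\mid s\text{ is active in }P\text{ on some axis }i<j\}.\tag{1}
$$

Cut $P_j$ immediately after each element of $C(P)$, and leave the other sides unchanged. The resulting $|C(P)|+1$ boxes are the children of $P$. In a child, an element of $C(P)$ can occur in side $j$ only as its maximum.

**Theorem 4.2.** *For $j=0,\dots,m$, the following hold.*

(i) *If $P$ has depth $j$ and $i\le j$, then at most $g-1$ pairs $(b,s)$ in the list of axis $i$ satisfy $b\in P_i\setminus\{\max P_i\}$. In particular, $|P_i|\le g$ and at most $g-1$ scenarios are active on axis $i$.*

(ii) *In a box of depth $j$, no scenario is active on two of the axes $1,\dots,j$. In particular, all boxes of depth $m$ are simple.*

(iii) *There are at most $\prod_{i\le j}\big(2w_i\sqrt{mS}\big)$ boxes of depth $j$.*

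**Proof:** Part (i): The pairs in question occupy consecutive positions of the list. None of their values $b$ lies in $R_i$, so none of these positions is a multiple of $g$. Hence there are at most $g-1$ of them. Every non-maximal element of $P_i$, and every scenario active on axis $i$, occurs in one of these pairs.

Part (ii): We use induction on $j$. Suppose that $s$ is active on an axis $i<j$ in a box of depth $j$. Then $s$ is active on axis $i$ in the parent $P$, so $B_j^s\subseteq C(P)$. It follows that $s$ is not active on axis $j$ in the child. Pairs of axes below $j$ are covered by the induction hypothesis.

Part (iii): By (1) and part (i), a box of depth $j-1$ has at most

$$
1+w_j\big(S/g+(j-1)(g-1)\big)
$$

children. If $S<m$, then $g=1$, and this number is at most $2w_jS\le2w_j\sqrt{mS}$. If $S\ge m$, we have $S/g\le\sqrt{mS}$, $g-1\le\sqrt{S/m}$ and $1\le w_j\sqrt{S/m}$. The number of children is then at most

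$$
w_j\big(\sqrt{mS}+j\sqrt{S/m}\big)\le2w_j\sqrt{mS}.\qquad\square
$$

## 5 A Branch-and-Bound Algorithm

The algorithm explores part of $\mathcal T$, using a lower bound that is exact on simple boxes. We state it first and then specify the operations printed in italics.

**Notation:**

| Symbol | Meaning |
|---|---|
| $\mathcal L$ | Collection of boxes awaiting examination |
| $P^k$ | Box examined in iteration $k$ |
| $\beta^k$ | Lower bound on $F$ over $P^k$ |
| $\chi^k,\ \alpha^k$ | Trial point in $P^k$ and its objective value |
| $\chi^*,\ U$ | Incumbent and its objective value |

**The Algorithm**

**Initialization:** *Preprocess* the data. Set $\mathcal L\leftarrow\{G\}$ and $U\leftarrow+\infty$.

**Iteration $k$:**

- **Step $k$.1:** If $\mathcal L\ne\emptyset$, *select* a box $P^k$ and remove it from $\mathcal L$. Otherwise, stop: report infeasibility if $U=+\infty$, and return a point $x^*$ attaining $\Phi(\chi^*)$ if $U<+\infty$.
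- **Step $k$.2:** Compute the *lower bound* $\beta^k$.
  - **Step $k$.2.a:** If $\beta^k<+\infty$, compute the *upper bound* $\alpha^k=F(\chi^k)$. If also $\alpha^k<U$, set $\chi^*\leftarrow\chi^k$ and $U\leftarrow\alpha^k$.
  - **Step $k$.2.b:** If $\beta^k\ge U$, fathom $P^k$ and begin the next iteration.
- **Step $k$.3:** *Branch* on $P^k$, add its children to $\mathcal L$, and begin the next iteration.

### 5.1 Preprocessing

We compute $l$, $u$, the $m$ sorted lists, and the sets $R_j$. By Lemma 3.1, the breakpoints of scenario $s$ divide $G$ into at most $\prod_j(w_j+1)$ boxes on which $\Psi^s$ is constant. We keep one table entry for each of these boxes and call the oracle when the entry is first needed.

### 5.2 Selection

The bound on the number of iterations holds for every selection rule. When counting arithmetic operations, we assume that $\mathcal L$ is a stack or a heap. This covers depth-first search and selection by the least parent bound.

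### 5.3 Lower Bounding

Let $P$ be a box with lower corner $a$, so that $a_j=\min P_j$. If $\overline\Psi(a)=+\infty$, then $F=+\infty$ on $P$, and we set $\beta(P)=+\infty$.

Otherwise, let $\mathcal S_j$ be the set of scenarios whose first active axis in $P$ is $j$. For $b\in P_j$, define

$$
\psi_j(b)=\sum_{s\in\mathcal S_j}p^s\big[\Psi^s(a+(b-a_j)e_j)-\Psi^s(a)\big]\in[0,+\infty].
$$

The lower bounding problem is

$$
\text{(LB)}:\qquad\beta(P)=\min\Big\{\Phi(\chi)+\overline\Psi(a)+\sum_{j=1}^m\psi_j(\chi_j)\ \Big|\ \chi\in P\Big\}.
$$

We set $\beta^k=\beta(P^k)$. The term $\overline\Psi(a)$ is the lower corner cut of [1], and the functions $\psi_j$ strengthen it. Problem (LB) contains no second-stage variables. If $X$ is a polytope, it is a mixed-integer linear program with one multiple-choice constraint per axis.

**Proposition 5.1.** *For every box $P$, $\beta(P)\le\min_{\chi\in P}F(\chi)$. If $P$ is simple and $\overline\Psi(a)<+\infty$, then the objective function of* (LB) *equals $F$ on $P$.*

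**Proof:** We may assume $\overline\Psi(a)<+\infty$. Define

$$
\sigma^s(\chi)=\begin{cases}\Psi^s(a+(\chi_j-a_j)e_j)&\text{if }s\in\mathcal S_j,\\ \Psi^s(a)&\text{if }s\text{ is active on no axis.}\end{cases}\tag{2}
$$

The objective function of (LB) is $\Phi+\sum_sp^s\sigma^s$. By monotonicity, $\sigma^s\le\Psi^s$ on $P$. If $P$ is simple, the argument of $\Psi^s$ in (2) differs from $\chi$ only on axes where $s$ is not active. Lemma 4.1 then gives $\sigma^s=\Psi^s$. □

### 5.4 Upper Bounding

The trial point $\chi^k$ is any optimal solution of (LB) over $P^k$.

**Proposition 5.2.** *A simple box is fathomed in the iteration in which it is selected.*

**Proof:** This is clear if $\beta^k=+\infty$. Otherwise, Proposition 5.1 gives $\alpha^k=\beta^k$, so $U\le\beta^k$ after Step $k$.2.a. □

### 5.5 Branching

By Theorem 4.2(ii) and Proposition 5.2, a box $P^k$ that reaches Step $k$.3 has some depth $j-1<m$. We compute $C(P^k)$ from (1) and split the box along axis $j$ into its children in $\mathcal T$.

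## 6 Proof of the Complexity Bounds

We first bound the number of iterations, which equals the number of nodes generated.

**Theorem 6.1.** *Under* (A1)–(A5)*, the algorithm returns a global minimizer of* (2SSIP)*, or correctly reports infeasibility, after examining at most*

$$
2W(4mS)^{m/2}
$$

*boxes. It solves at most $S\prod_j(w_j+1)$ second-stage problems.*

**Proof:** Every box examined is a node of $\mathcal T$, and no node is examined twice. The bounds of Theorem 4.2(iii) at least double from one depth to the next. Their sum is therefore at most twice the last one, which is $W(4mS)^{m/2}$. The number of second-stage problems is at most the size of the table in Section 5.1.

At termination, the fathomed boxes partition $G$. Since $U$ never increases, Proposition 5.1 shows that $F\ge U$ on each of them. If $U<+\infty$, we also have $U=F(\chi^*)$. Thus $U$ is the optimal value of (TP), and Theorem 3.2 completes the proof. □

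Problem (LB) is harder than the bounding problem of [1], so we next account for the cost of solving it. For the rest of this section, $S\ge2$ and $X$ is a finite union of polytopes. This includes all bounded mixed-integer linear sets. The first-stage data $(c,T,X)$ are fixed, and the constants in $O(\cdot)$ depend only on them.

**Lemma 6.2.** *There are finitely many $m$-dimensional simplices $\Delta_r$ and affine functions $\varphi_r$, depending only on $(c,T,X)$, such that*

$$
\Phi(\chi)=\min\{\varphi_r(\chi)\mid r\text{ such that }\chi\in\Delta_r\}\qquad\text{for all }\chi\le u.
$$

**Proof:** The function $\Phi$ is the minimum of the corresponding functions for the polytopes that make up $X$. It thus suffices to treat one non-empty polytope $X'\subseteq X$. Its function is the value function of a linear program, so it is polyhedral and convex, with domain $TX'+\mathbb R_+^m$. The part of this domain with $\chi_j\le u_j+1$ for all $j$ is a full-dimensional polytope. It is the union of finitely many full-dimensional polytopes on which the function is affine. Triangulating these proves the claim. □

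The following lemma is an instance of multidimensional divide-and-conquer [2].

**Lemma 6.3.** *Fix an integer $d\ge0$. Let $V$ and $V'$ be families of weighted points in $\mathbb R^d$, with $N$ points in total. In $O(N\log^d(2N))$ operations, one can find a pair $(v,v')\in V\times V'$ of least total weight subject to $v\le v'$, or determine that there is none.*

**Proof:** For $d=0$, take the lightest point of each family. For $d\ge1$, order all points by their last coordinate, placing points of $V$ first in case of ties. Then $v_d\le v_d'$ if and only if $v$ precedes $v'$.

Split the points at the median of this order, which takes linear time, and treat each half recursively. A feasible pair that meets both halves has $v$ in the first half and $v'$ in the second. For such pairs the last inequality holds automatically, so they form a problem in dimension $d-1$. The operation count satisfies

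$$
t_d(N)\le t_d(\lfloor N/2\rfloor)+t_d(\lceil N/2\rceil)+t_{d-1}(N)+O(N),
$$

and the claim follows by induction on $d$. □

**Theorem 6.4.** *Suppose that* (A1)–(A5) *hold, $X$ is a finite union of polytopes, and $(c,T,X)$ is fixed. Then the algorithm can be implemented with $O(S)$ second-stage problems and*

$$
O\big(S^{\mu}\log^{m+1}S\big),\qquad\mu=\frac{m+\lceil m/2\rceil}{2}\le\frac{3m+1}{4},
$$

*further arithmetic operations.*

**Proof:** The number of second-stage problems follows from Theorem 6.1. Preprocessing takes $O(S\log S)$ operations. Looking up $\Psi^s(\chi)$, evaluating $\Phi(\chi)$, and recovering $x^*$ each take $O(1)$ operations. By Theorem 4.2(iii), there are $O(S^{j/2})$ boxes of depth $j$. Maintaining $\mathcal L$ costs $O(\log S)$ per box.

*Forming the bounding problems.* Consider a box of depth less than $m$. Its active scenarios, the values $\overline\Psi(a)$ and $F(\chi^k)$, and its children are all computed in $O(S)$ operations. The same holds for each $\psi_j$: we scan the list of axis $j$ and accumulate the jumps of the scenarios in $\mathcal S_j$. Once a value is infinite, all later values are infinite as well. At depth $m-1$, one more scan along axis $m$, over all scenarios, gives $\overline\Psi$ at the lower corners of all children.

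For a box of depth $m$, the value $\overline\Psi(a)$ is thus already known. By Theorem 4.2(i), the functions $\psi_j$ are obtained from at most $m(g-1)=O(\sqrt S)$ list entries. No separate evaluation of $F$ is needed, because $\alpha^k=\beta^k$. The total cost of these computations is

$$
O\big(S^{(m-1)/2}\cdot S+S^{m/2}\cdot\sqrt S\big)=O\big(S^{(m+1)/2}\big)=O(S^\mu).
$$

*Solving one bounding problem.* Divide the axes into sets $I$ and $J$ of sizes $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$. Write $P=P_I\times P_J$ and $\chi=(\chi_I,\chi_J)$. By Lemma 6.2, it suffices to minimize $\varphi_r(\chi)+\sum_j\psi_j(\chi_j)$ over $P\cap\Delta_r$ for each $r$.

This objective is a function of $\chi_I$ plus a function of $\chi_J$. Use these two functions as weights, and discard partial vectors of infinite weight. The $m+1$ inequalities defining $\Delta_r$ can be written as

$$
M_I\chi_I\le\eta-M_J\chi_J.
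$$

Apply Lemma 6.3 to the points $M_I\chi_I$, for $\chi_I\in P_I$, and the points $\eta-M_J\chi_J$, for $\chi_J\in P_J$. This solves (LB) in $O\big((|P_I|+|P_J|)\log^{m+1}S\big)$ operations.

*Summing over the tree.* Let $K$ be either $I$ or $J$. Fix a depth $j$, and let $\nu=|K\cap\{1,\dots,j\}|$. At this depth, the first $j$ sides of a box have $O(\sqrt S)$ elements, and the others have $O(S)$ elements. The sum of $|P_K|$ over the boxes of depth $j$ is therefore

$$
O\big(S^{j/2}\,S^{\nu/2}\,S^{|K|-\nu}\big)=O\big(S^{|K|+(j-\nu)/2}\big).
$$

Since $j-\nu\le m-|K|$, the exponent is at most $(m+|K|)/2\le\mu$. Summing over $j$ and $K$ completes the proof. □

If $T$ has rank $d<m$, only $O(S^d)$ cells meet its range. Theorem 6.4 improves on this count when $d>\mu$, and in particular whenever $T$ has full row rank $m\ge2$. Unlike the bound of [3], its constant depends on the ranges of the first-stage variables.

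## 7 Enhancements and Extensions

### Additional cuts

In Step $k$.2.b, $\beta^k$ may be replaced by any larger valid lower bound on $F$ over $P^k$. Simple boxes are still fathomed, so correctness and the bound on the number of boxes are preserved.

### Separable first stage

Suppose that $X$ is a product of intervals and each column of $T$ has at most one non-zero entry. Then $\Phi(\chi)=\sum_j\Phi_j(\chi_j)$ on $G$, with each $\Phi_j$ finite. In this case the problem reduces to the *weighted depth* problem: given $N$ weighted closed axis-parallel rectangles in $\mathbb R^m$, find a point that maximizes the total weight of the rectangles containing it. Chan [5] solves this problem in $O(N^{m/2})$ operations for fixed $m\ge3$.

**Proposition 7.1.** *Fix first-stage data of the above form with $m\ge3$, and suppose that every $\Psi^s$ is finite on $G$. Then* (2SSIP) *can be solved with $O(S)$ second-stage problems and $O(S^{m/2})$ further operations.*

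**Proof:** The function $F$ is the sum of the $S+m$ terms $p^s\Psi^s$ and $\Phi_j$. For each term, partition $G$ into boxes on which that term is constant. This takes $O(1)$ boxes per scenario and $O(S)$ boxes per axis.

Replace coordinates by their ranks in the sets $G_j$, and replace each box by its convex hull. Give it weight $M$ minus the value of its term, with $M$ so large that all weights are positive. Rounding a point down keeps it in every rectangle that contains it, so the maximum depth is attained at a grid point. At a grid point the depth equals $(S+m)M-F$. Apply the algorithm of [5]. □

### Random technology matrix

Suppose that scenario $s$ has technology matrix $\Lambda^sT$, where $\Lambda^s$ is diagonal with positive diagonal entries, as in models with random yields. Define $\Psi^s(\chi)$ with right-hand side $h^s+\Lambda^s\chi$, and put

$$
B_j^s=\{b\in[l_j,u_j)\mid h_j^s+\Lambda^s_{jj}b\in\mathbb Z\},\qquad w_j=\max\big\{1,\ \max_s\lceil\Lambda^s_{jj}(u_j-l_j)\rceil\big\}.
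$$

Lemma 3.1 holds with the same proof. Sections 3–6 use the second stage only through that lemma and (A5). Hence Theorems 6.1 and 6.4 remain valid, with the constants of the latter depending also on these $w_j$.

Our results do not cover arbitrary random technology matrices or continuous recourse variables.

## 8 Worst-Case Results

We compare the algorithms on instances of (EX). Let $m\ge2$, $n\ge2$ and $w\ge1$ be integers, and let $\pi_1,\dots,\pi_m$ be permutations of $\{1,\dots,n\}$. Define $b^t\in\mathbb R^m$ by

$$
b_j^t=\frac{\pi_j(t)-1}{n},\qquad t=1,\dots,n.
$$

There are $S=2n$ equally likely scenarios, arranged in pairs. The two scenarios of pair $t$ have $h=-b^t$ and $h=e_1-b^t$. These instances satisfy all assumptions of [1], only their right-hand sides are random, and $W=w^m$.

Both scenarios of pair $t$ have the breakpoints $b_j^t+\{0,\dots,w-1\}$ on axis $j$. Hence $G_j=\{0,1/n,2/n,\dots,w\}$, and each element of $G_j$ other than $w$ is a breakpoint of exactly one pair.

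Let $k_t(\chi)=\sum_j\lceil\chi_j-b_j^t\rceil$. On $[0,w]^m$, the two value functions of pair $t$ are

$$
\lceil k_t(\chi)/2\rceil\qquad\text{and}\qquad\lceil(k_t(\chi)+1)/2\rceil,\tag{3}
$$

and their sum is $k_t(\chi)+1$. The term $\lceil\chi_j-b_j^t\rceil$ counts the breakpoints of pair $t$ on axis $j$ that are strictly below $\chi_j$. For $\chi\in G$, this gives $\sum_tk_t(\chi)=n\sum_j\chi_j$. Since $\Phi(\chi)=c\chi=-\frac12\sum_j\chi_j$, we obtain

$$
F(\chi)=z=\tfrac12\qquad\text{for all }\chi\in G.\tag{4}
$$

**Definition 8.1.** *A $\delta$-certificate for such an instance is a family of boxes covering $G$, each box $P$ being equipped with functions $\sigma^1,\dots,\sigma^S:P\to\mathbb R$ such that*

$$
\sigma^s(\chi)\le\Psi^s(\chi)\ \text{ for all }s,\qquad c\chi+\sum_sp^s\sigma^s(\chi)\ge z-\delta\qquad(\chi\in P).
$$

*It is* convex *if each $\sigma^s$ is the restriction of a convex function. It is* separable *if each $\sigma^s$ is a sum of functions of one coordinate.*

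Suppose that a method branches into rectangles, computes its bounds from scenario underestimators, and terminates with absolute tolerance $\delta$. The non-empty intersections of its leaves with $G$ then form a $\delta$-certificate. By (2), our algorithm produces a separable $0$-certificate.

Each variant of the algorithm in [1] produces a convex certificate. Lower corner cuts and Benders cuts are averages of affine scenario underestimators. When several cuts are used, we take the maximum of these underestimators for each scenario.

For the Lagrangian bound, let $\lambda^s$ be the multiplier vector of scenario $s$, with $\sum_s\lambda^s=0$, and let $v^s$ be the optimal value of its subproblem. Then

$$
\sigma^s(\chi)=\frac{v^s-(p^sc+\lambda^s)\chi}{p^s}
$$

is an affine underestimator of $\Psi^s$ on the rectangle. Moreover, $c\chi+\sum_sp^s\sigma^s(\chi)$ equals the bound $\sum_sv^s$.

If $0\le\delta<1/(2S)$, then (4) implies that, on every box of a $\delta$-certificate,

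$$
0\le\Psi^s(\chi)-\sigma^s(\chi)\le S\delta<\tfrac12\qquad\text{for all }s.\tag{5}
$$

### Convex underestimators

**Theorem 8.2.** *For every instance above and $0\le\delta<1/(2S)$, every convex $\delta$-certificate has at least $W(S/4)^m$ boxes.*

**Proof:** Suppose that a side $P_j$ of one of the boxes contains three consecutive elements $b<b'<b''$. Fix the other coordinates in $P$. Let $t$ be the pair for which $b$ is a breakpoint. Since $n\ge2$, $b'$ is not a breakpoint of that pair. Hence $k_t$ takes values $k,k+1,k+1$ at the three points.

By (3), one scenario $s$ of the pair takes values $v,v+1,v+1$ there. The three points are equally spaced, so convexity gives $\sigma^s\le v+\frac12$ at the middle one. This contradicts (5).

Each box therefore has at most $2^m$ points, and at least $((nw+1)/2)^m\ge W(S/4)^m$ boxes are needed. □

### Separable underestimators

**Theorem 8.3.** *There is an absolute constant $\gamma>0$ with the following property. For all integers $m\ge2$, $n\ge m$ and $1\le w\le(n/m)^{m/2-1}$, the permutations can be chosen so that, for $0\le\delta<1/(2S)$, every separable $\delta$-certificate has at least $W(\gamma mS)^{m/2}$ boxes.*

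**Proof:** *Step 1: every box of the certificate is simple.* Suppose that pair $t$ is active on two axes in $P$. On each of these axes, take a breakpoint of the pair together with its successor in the side of $P$. Fix the other coordinates. We obtain four points of $P$ at which $k_t$ takes values $k,k+1,k+1,k+2$.

Consider the alternating sum over these points, with signs $+,-,-,+$. For the first scenario $s$ of the pair, the alternating sum of $\Psi^s$ is

$$
\lceil k/2\rceil-2\lceil(k+1)/2\rceil+\lceil(k+2)/2\rceil=\pm1.
$$

That of the separable function $\sigma^s$ is zero. By (5), however, the two sums differ by less than $1$, a contradiction.

It remains to choose the permutations so that every cover of $G$ by simple boxes is large. If $m=2$, then $w=1$, and we take $\pi_1=\pi_2$. No simple box contains two of the $n+1$ diagonal points of $G$, so the claim holds for any $\gamma\le1/4$. From now on, let $m\ge3$.

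*Step 2: a random choice of permutations.* Draw $\xi^1,\dots,\xi^n$ independently and uniformly from $[0,1]^m$. Let $\pi_j(t)$ be the rank of $\xi_j^t$ among $\xi_j^1,\dots,\xi_j^n$; ties have probability zero. Call the numbers $\xi_j^t+i$, for $i=0,\dots,w-1$, the *marks* of pair $t$ on axis $j$.

For $\zeta\in[0,w]^m$, define $\rho(\zeta)\in G$ by letting $n\rho_j(\zeta)$ be the total number of marks on axis $j$ that are strictly below $\zeta_j$. If $\zeta_j<\xi_j^t+i<\zeta_j'$, then

$$
\rho_j(\zeta)\le b_j^t+i<\rho_j(\zeta').
$$

In that case, pair $t$ is active on axis $j$ in every box containing both $\rho(\zeta)$ and $\rho(\zeta')$.

Now draw $\zeta$ and $\zeta'$ uniformly from $[0,w]^m$, independently of each other and of $\xi$. Let $\mathcal E$ be the event that no pair has marks strictly between $\zeta$ and $\zeta'$ on two different axes. If $\rho(\zeta)$ and $\rho(\zeta')$ lie in a common simple box, then $\mathcal E$ occurs.

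Fix $\xi$, and suppose that $N$ simple boxes cover $G$. Assign each point of $G$ to one box containing it. By the Cauchy–Schwarz inequality, the independent and identically distributed points $\rho(\zeta)$ and $\rho(\zeta')$ are assigned to the same box with probability at least $1/N$. Thus $\Pr(\mathcal E\mid\xi)\ge1/N$. Some realization of $\xi$ without ties satisfies $\Pr(\mathcal E\mid\xi)\le\Pr(\mathcal E)$. For this realization, every cover by simple boxes has size

$$
N\ge1/\Pr(\mathcal E).\tag{6}
$$

*Step 3: an integral bound.* For $d\in[0,1]^m$, let $q(d)$ be the probability that at most one of $m$ independent events with probabilities $d_1,\dots,d_m$ occurs.

Given $\zeta$ and $\zeta'$, pair $t$ has a mark between them on axis $j$ with probability $\min\{1,|\zeta_j-\zeta_j'|\}$. These events are independent over all $t$ and $j$. The distances $|\zeta_j-\zeta_j'|$ are independent and have densities at most $2/w$ on $[0,w]$.

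If two of the distances exceed $1$, then $\mathcal E$ has conditional probability zero. If only the $j$th exceeds $1$, the conditional probability is $\prod_{i\ne j}(1-|\zeta_i-\zeta_i'|)^n$. Therefore

$$
\Pr(\mathcal E)\le\Big(\frac2w\Big)^m\left[H+\frac{m(w-1)}{(n+1)^{m-1}}\right],\qquad H=\int_{[0,1]^m}q(d)^n\,\mathrm dd.\tag{7}
$$

By the assumption on $w$, the second term in brackets is at most $m^2(mn)^{-m/2}$.

*Step 4: estimating $H$.* Put $\tau=\sum_jd_j$, and let $Z$ be the number of events that occur in the definition of $q(d)$. If $\tau\ge3$, then

$$
q(d)\le2\,\mathrm E[2^{-Z}]=2\prod_j(1-d_j/2)\le2e^{-\tau/2}\le e^{-\tau/4}.
$$

Since $n\ge m$, this region contributes at most $(4/n)^m\le(16/(mn))^{m/2}$ to $H$.

If $\tau<3$, we use the fact that $q$ is non-increasing and count the outcomes with exactly two events:

$$
1-q(d)\ \ge\ 1-q(d/4)\ \ge\ \sum_{i<j}\frac{d_id_j}{16}\Big(1-\frac\tau4\Big)\ \ge\ \frac1{64}\sum_{i<j}d_id_j.
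$$

Suppose that $d_1$ is the largest coordinate, and put $r=\tau-d_1$. Then

$$
2\sum_{i<j}d_id_j=\tau^2-\sum_jd_j^2\ge\tau(\tau-d_1)=(d_1+r)r.
$$

With $\theta=n/128$, it follows that $q(d)^n\le e^{-\theta(d_1+r)r}$. There are $m$ choices for the largest coordinate, so this region contributes at most

$$
m\int_0^\infty\!\!\int_0^\infty e^{-\theta(d_1+r)r}\frac{r^{m-2}}{(m-2)!}\,\mathrm dd_1\,\mathrm dr
=\frac{m}{\theta\,(m-2)!}\int_0^\infty r^{m-3}e^{-\theta r^2}\,\mathrm dr
=\kappa_m\theta^{-m/2},
$$

where

$$
\kappa_m=\frac{m\,\Gamma(m/2-1)}{2\,(m-2)!}.
$$

The integral converges because $m\ge3$. By Stirling's formula, $m\kappa_m^{2/m}\to e/2$. Hence $\kappa_m\le(C_1/m)^{m/2}$ for all $m\ge3$, with an absolute constant $C_1$.

Substituting these estimates in (7) gives

$$
\Pr(\mathcal E)\le\frac{2^m\big[16^{m/2}+(128C_1)^{m/2}+m^2\big]}{W(mn)^{m/2}}\le\frac1W\Big(\frac{C_2}{mS}\Big)^{m/2}
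$$

for an absolute constant $C_2$. By (6), the theorem holds with $\gamma=\min\{1/4,\,1/C_2\}$. □

Taking $w=1$, we conclude that for every fixed $m\ge2$ the worst-case tree size is $\Omega(S^m)$ with convex scenario underestimators, whereas the best achievable with separable ones is $\Theta(S^{m/2})$. Throughout the range of Theorem 8.3, the bound of Theorem 6.1 can be improved within the separable class only in its absolute constants. These lower bounds do not apply to non-rectangular branching or to bounds that combine scenarios before relaxing them. Whether the exponent $\mu$ of Theorem 6.4 can be lowered remains open.

## References

[1] S. Ahmed, M. Tawarmalani, and N. V. Sahinidis. A finite branch-and-bound algorithm for two-stage stochastic integer programs. *Mathematical Programming*, 100:355–377, 2004.

[2] J. L. Bentley. Multidimensional divide-and-conquer. *Communications of the ACM*, 23:214–229, 1980.

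[3] C. Brand, M. Koutecký, A. Lassota, and S. Ordyniak. Sometimes, convex separable optimization is much harder than linear optimization, and other surprises. arXiv:2111.08048, 2021.

[4] C. C. Carøe and R. Schultz. Dual decomposition in stochastic integer programming. *Operations Research Letters*, 24:37–45, 1999.

[5] T. M. Chan. Klee's measure problem made easy. In *Proceedings of the 54th IEEE Symposium on Foundations of Computer Science*, pages 410–419, 2013.

[6] S. S. Dey, M. Molinaro, and J. Xu. Probabilistic analysis of dual decomposition on random two-stage stochastic binary packing programs. arXiv:2604.23383, 2026.

[7] F. Eisenbrand and T. Rothvoss. A parameterized linear formulation of the integer hull. arXiv:2501.02347, 2025.

[8] E. Horowitz and S. Sahni. Computing partitions with applications to the knapsack problem. *Journal of the ACM*, 21:277–292, 1974.

[9] N. Kong, A. J. Schaefer, and B. Hunsaker. Two-stage integer programs with stochastic right-hand sides: A superadditive dual approach. *Mathematical Programming*, 108:275–296, 2006.

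[10] G. Laporte and F. V. Louveaux. The integer L-shaped method for stochastic integer programs with complete recourse. *Operations Research Letters*, 13:133–142, 1993.

[11] K. Ligthart. Value functions of separable convex integer programs are periodically convex. arXiv:2606.30330, 2026.

[12] M. H. Overmars and C.-K. Yap. New upper bounds in Klee's measure problem. *SIAM Journal on Computing*, 20:1034–1045, 1991.

[13] R. Schultz, L. Stougie, and M. H. van der Vlerk. Solving stochastic programs with integer recourse by enumeration: A framework using Gröbner basis reductions. *Mathematical Programming*, 83:229–252, 1998.

[14] N. van der Laan and W. Romeijnders. A converging Benders' decomposition algorithm for two-stage mixed-integer recourse models. *Operations Research*, 72:2190–2214, 2024.

[15] P. Zhang and R. Jiang. Generalized dual decomposition. arXiv:2605.14273, 2026.
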